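# How Many Components Does Gaussian Mixture Variational Inference Need in High Dimension?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian mixtures are a standard remedy when one Gaussian approximates a posterior poorly. Since the 1990s, the main general limit on their benefit has been that $m$ components improve the variational objective by at most $\log m$. We determine how many components are actually needed, allowing arbitrary weights, means and covariances. For log-concave targets with condition number $\kappa$, the improvement is at most $(1-1/\kappa)\log m$, and this constant is optimal. For posteriors in dimension $d$ with sample size $n$ and bounded third derivatives, the worst-case Kullback–Leibler error is $(d^2/n)\,m^{-6/d}$ up to logarithmic factors. With a fourth derivative, there is a transition at $\log m\asymp d^{3/2}/\sqrt n$. In particular, the requirement $n\gg d^2$ of a single Gaussian persists for all mixtures with $e^{o(\sqrt d)}$ components, and is overcome with $e^{\omega(\sqrt d)}$ components.

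## 1 INTRODUCTION

Variational inference (VI) replaces a posterior by its closest element in a tractable family. Mixture families were proposed early in the development of VI [2, 10], and Gaussian mixtures now underlie boosting methods [19] and particle methods [16]. Each component adds to the cost, so one would like to know how many are needed to improve substantially on a single Gaussian. Che et al. [4] list the approximation properties of Gaussian mixtures for log-concave targets as an open direction. Kviman [15] points out that the classical information bound does not characterize the capacity of variational mixtures.

**Related literature.** That bound, due to Bishop et al. [2] and Jaakkola and Jordan [10], limits the gain from $m$ components to $\log m$. It is still in use [17], but it says nothing once the error of one Gaussian is below $\log m$.

The case $m=1$ is well understood. The Laplace approximation and Gaussian VI are accurate when $n\gg d^2$ [11, 12, 13], and for the Laplace approximation this condition is necessary in general [12].

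For large $m$, Huix et al. [9] and Ma et al. [18] give rates for targets that are themselves continuous Gaussian mixtures. For smooth densities in fixed dimension, the constructions of [14, 20] lead to the exponent $2s/d$ that appears below, but they do not track the dependence on $d$. To our knowledge, matching bounds in $(d,n,m)$ were not previously available.

**Posterior setting.** For an integer $s\ge2$, let $\mathcal P_s(d,n)$ consist of the densities $p\propto e^{-nv}$ on $\mathbb R^d$ with $v\in C^s$ and
$$\tfrac12I\preceq\nabla^2v\preceq\tfrac32I,\qquad \|\nabla^jv\|\le1\quad(3\le j\le s).$$
Here $v$ plays the role of the averaged negative log-posterior, as in [12, 13]. For $s=2$, the parameter $n$ only rescales the target.

**Variational approximation.** Let $\mathcal G_m$ be the set of mixtures of at most $m$ nondegenerate Gaussians. We study
$$e_m(p):=\inf_{q\in\mathcal G_m}\mathrm{KL}(q\|p),\qquad \mathcal E_s(d,n,m):=\sup_{p\in\mathcal P_s(d,n)}e_m(p).$$
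Thus $e_m(p)$ is the gap between the log evidence and the best evidence lower bound over $\mathcal G_m$.

**Theoretical challenges.** The density $g$ of $N(a,\Sigma)$ satisfies the heat equation $\nabla_a^2g=2\nabla_\Sigma g$, whose effect on parameter estimation is studied in [7]. In VI, it means that spreading the component means acts, to second order, like changing the covariance. The best Gaussian has already optimized the covariance, so mixtures must gain through higher-order effects. Lower bounds have to control these effects over all weights and covariances. Upper bounds have to exploit them even when $p$ is far from every Gaussian in total variation.

**Overall contributions.** Write $\delta:=d/n$.

**1. Gain from mixing.** We replace the bound $\log m$ by the optimal $(1-1/\kappa)\log m$ for log-concave targets. For every posterior in $\mathcal P_3(d,n)$ and $m\le e^d$, we replace it by $C\sqrt\delta\log m+e^{-d}$.

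**2. Minimax rate.** The worst-case error is $d\,\delta^{s-2}m^{-2s/d}$ up to logarithmic factors. This holds from $m=1$ onward when $s\le3$, and from a subexponential value of $m$ onward when $s\ge4$.

**3. Transition.** When $s\ge4$, mixtures begin to improve on the order of the Gaussian error at $\log m\asymp d\sqrt\delta$.

| Smoothness | Range of $\log m$ | $\mathcal E_s(d,n,m)$ |
|---|---|---|
| $s=2,3$ | all | $\widetilde\Theta(d\,\delta^{s-2}m^{-2s/d})$ |
| $s\ge4$ | at most $c\,d\sqrt\delta$ | $\Theta(d\delta)$ |
| $s\ge4$ | at most $d$ | $O(d^3\delta^2/\log^2m+m^{-1/4})$ |
| $s\ge4$ | at least $\max\{d\,\delta^{1/3-\eta},4s\log n\}$ | $\widetilde\Theta(d\,\delta^{s-2}m^{-2s/d})$ |

*Table 1: Approximation rates in the regime (6) below. The exponent $\eta>0$ is arbitrarily small.*

**Practical implication.** For a regular unimodal posterior with $n\gg d$, a moderate number of extra components barely raises the evidence lower bound, whatever the optimizer. Corrections that model skewness directly [12] are a natural alternative in that regime.

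**Paper organization.** Section 2 collects our tools. Section 3 states the theorems and outlines their proofs, and Section 4 discusses what remains open. Full proofs are in Appendices A and B.

**Notation.** We write $\phi$ for the standard Gaussian density and $Z,Z'$ for independent draws from it. The Euclidean norm is $|\cdot|$, and $\mathbb B:=\{|x|\le5\sqrt d\}$. For a tensor, $\|T\|:=\sup|T[u_1,\dots,u_j]|$ over unit vectors. Bounds on derivatives hold at every point. Positive constants $c,C$ may change from line to line and depend only on $s$, and on $\eta$ or $J$ where these appear.

## 2 PRELIMINARIES

**Mixture identity.** For $q=\sum_{l\le m}w_lq_l$ and a positive density $r$,
$$\mathrm{KL}(q\|r)=\sum_lw_l\mathrm{KL}(q_l\|r)-\mathcal I,\qquad \mathcal I:=\sum_lw_l\mathrm{KL}(q_l\|q).\tag{1}$$
The quantity $\mathcal I$ lies between $0$ and the entropy of $w$, which is at most $\log m$ [10]. We also use that the binary entropy satisfies $H_2(\beta)-\beta u\le\log(1+e^{-u})\le e^{-u}$.

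**Standard form.** Let $\mathcal S_s(\gamma)$ consist of the densities $p\propto\phi e^F$ such that $F,\nabla F,\nabla^2F$ vanish at $0$ and
$$\tfrac13I\preceq I-\nabla^2F\preceq3I,\qquad\|\nabla^jF\|\le(\gamma/\sqrt d)^{j-2}\quad(3\le j\le s).$$
The error $e_m$ is affine invariant. Centering at the mode and whitening by the Hessian there maps $\mathcal P_s(d,n)$ into $\mathcal S_s(3\sqrt\delta)$.

We recall three facts from [1]. Let $\mu\propto e^{-V}$ on a convex set, with $\nabla^2V\succeq I/3$, and let $\psi$ be $1$-Lipschitz. Then
$$\mathrm{KL}(q\|\mu)\le\tfrac32\mathbb E_q\Big|\nabla\log\frac q\mu\Big|^2,\quad |\mathbb E_q\psi-\mathbb E_\mu\psi|^2\le6\,\mathrm{KL}(q\|\mu),\quad \mu(\psi>\mathbb E_\mu\psi+t)\le e^{-t^2/6}.\tag{2}$$
As in [11], the first inequality controls the Laplace approximation. For $p\in\mathcal S_s(\gamma)$,
$$\mathrm{KL}(\phi\|p)\le\tfrac32\mathbb E|\nabla F(Z)|^2\le\begin{cases}6d,&s\ge2,\\2d\gamma^2,&s\ge3.\end{cases}\tag{3}$$

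The next result turns continuous mixtures into finite ones. It is a form of the soft covering lemma [6, 21].

**Proposition 1.** *Let $g$ be a random Gaussian density and $\bar q:=\mathbb Eg$. For every positive density $r$,*
$$e_m(p)\le\mathrm{KL}(\bar q\|p)+\Big(\frac1m\,\mathbb E\int\frac{g^2}r\Big)^{1/2}.$$

For lower bounds, we need an estimate of the normalizing constant.

**Proposition 2.** *If $F\in C^2$ and $\nabla F$ are bounded and $\|\nabla^2F\|\le1$, then $\log\mathbb Ee^{F(Z)}\ge\mathbb EF(Z)+\frac14\operatorname{Var}F(Z)$.*

**Mixtures of nearly standard Gaussians.** For $0<\rho\le1/100$, a *$\rho$-mixture* is a possibly continuous mixture of Gaussians $N(a,I+B)$ with $|a|\le10\sqrt{\rho d}$ and $\|B\|\le5\sqrt\rho$. Each such component satisfies
$$\int g^2/\phi=\det(I-B^2)^{-1/2}e^{a^\top(I-B)^{-1}a}\le e^{225\rho d}.$$
Proposition 1 therefore gives, for every $\rho$-mixture $\bar q$,
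$$e_m(p)\le\mathrm{KL}(\bar q\|p)+m^{-1/4}\qquad\text{if }\rho\le\frac{\log m}{450d}.\tag{4}$$
Our two main constructions are the following.

**Lemma 1.** *Let $s\ge4$, $p\in\mathcal S_s(\gamma)$ and $0<\rho\le1/100$.*

*(i) If $\rho\ge\gamma$, some $\rho$-mixture satisfies $\mathrm{KL}(\bar q\|p)\le C(d\gamma^4/\rho^2+e^{-d/2})$.*

*(ii) For every integer $J\ge1$, some $\rho$-mixture satisfies*
$$\mathrm{KL}(\bar q\|p)\le C\big(d\gamma^{2s-4}+d(\gamma\rho^{-3/2})^{J+1}+e^{-d/2}\big).\tag{5}$$
*Both mixtures depend measurably on the derivatives of $F$ at $0$.*

These three results are proved in Appendix B.

## 3 APPROXIMATION RATES

### 3.1 Gain over a Single Gaussian

Our first theorem applies to each target individually.

**Theorem 1.** *(a) Let $p\propto e^{-V}$, where $V\in C^2$ and $\alpha I\preceq\nabla^2V\preceq\kappa\alpha I$ for some $\alpha>0$. Then*
$$e_1(p)-e_m(p)\le(1-1/\kappa)\log m.$$
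*The supremum of $(e_1-e_m)/\log m$ over such targets in all dimensions tends to $1-1/\kappa$ as $m\to\infty$.*

*(b) If $p\in\mathcal P_3(d,n)$ and $\log m\le d$, then $e_1(p)-e_m(p)\le C\sqrt{d/n}\,\log m+e^{-d}$.*

### 3.2 Minimax Rate

From now on, put $L:=\log n+d^{-1}\log m$ and assume
$$3\le d\le n,\qquad L\le c_sd,\tag{6}$$
where $c_s>0$ is sufficiently small. This allows $n$ up to $e^{cd}$ and $m$ up to $e^{cd^2}$.

**Theorem 2.** *Fix $s\ge2$ and $\eta\in(0,1/3)$, and let $R_s:=d\,\delta^{s-2}m^{-2s/d}$. Under (6),*
$$\mathcal E_s(d,n,m)\ge cR_s/L^{s+1}.$$
*Conversely, $\mathcal E_s(d,n,m)\le CR_s$ if $s\in\{2,3\}$, or if $s\ge4$ and $\log m\ge\max\{d\,\delta^{1/3-\eta},4s\log n\}$.*

For well-conditioned log-concave targets, the rate is thus $d\,m^{-4/d}$. For $s=3$, even $e^{O(d)}$ components require $n\ge d^2$ up to logarithmic factors.

### 3.3 Transition for Smoother Posteriors

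**Theorem 3.** *Let $s\ge4$ and assume (6).*

*(a) If $\log m\le c\,d^{3/2}/\sqrt n$, then $c\,d^2/n\le\mathcal E_s(d,n,m)\le Cd^2/n$.*

*(b) If $2\le m\le e^d$, then*
$$\mathcal E_s(d,n,m)\le C\,\frac{d^2}n\Big(\frac{d^{3/2}/\sqrt n}{\log m}\Big)^2+Cm^{-1/4}.$$

Two consequences follow. **(i)** Fix a sufficiently small $\epsilon>0$, and suppose that $n/d$ is large and $n\log^2n\le d^3$. The least $m$ that reduces the worst-case Gaussian error by the factor $\epsilon$ satisfies $\log m\asymp d^{3/2}/\sqrt n$, with constants depending on $\epsilon$ and $s$. **(ii)** Let $d\to\infty$. If $\log m=o(\sqrt d)$, the worst-case error vanishes if and only if $n/d^2\to\infty$. If $\sqrt d\ll\log m\le d$, then $n\gg d^{5/2}/\log m$ suffices.

### 3.4 Proof Sketch

**Lower bounds.** Relative to the best Gaussian, the log-density has no linear or quadratic Hermite component. Moving a component therefore recovers only a fraction of its divergence from that Gaussian, and identity (1) turns this into Theorem 1. A cubic potential with random signs then gives Theorem 3(a). For Theorem 2, we perturb the potential by a random field. Wide components average the field out, while narrow components cost more than the $\log m$ that mixing can return.

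**Upper bounds.** Let $u$ be a quadratic map. The function $e^{|u(x)|^2/2}$ is an average of the exponentials $e^{\xi\cdot u(x)}$, each of which is a Gaussian tilt. We choose $u$ so that the cross term in $|u|^2/2$ equals the cubic part of the target, which gives Theorem 3(b). For higher accuracy, we solve a backward heat equation approximately with polynomials, in a norm that does not depend on $d$. When $\log m$ exceeds $d$, we first localize the target by a noisy observation.

## 4 CONCLUSION

We have found how many Gaussian components VI needs to improve on one Gaussian for regular log-concave posteriors. We have also determined the full error rate, up to logarithmic factors, under two or three derivatives. For $s\ge4$, our bounds do not match in the window between $\log m=d\sqrt\delta$ and $\log m=\max\{d\,\delta^{1/3-\eta},4s\log n\}$. The logarithmic factor in Theorem 2 also remains open. All results concern the optimum of the variational objective and do not address the cost of computing it.

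## References

[1] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[2] C. Bishop, N. Lawrence, T. Jaakkola, M. Jordan. Approximating posterior distributions in belief networks using mixtures. *NIPS*, 1997.

[3] M. Boué, P. Dupuis. A variational representation for certain functionals of Brownian motion. *Ann. Probab.*, 1998.

[4] B. Che, Y. Chen, D. Z. Huang, X. Mao, W. Wang. Adaptive exponential integration for stable Gaussian mixture black-box variational inference. arXiv:2601.14855.

[5] R. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1967.

[6] M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory*, 2006.

[7] N. Ho, X. Nguyen. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.*, 2016.

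[8] J. Hubbard. Calculation of partition functions. *Phys. Rev. Lett.*, 1959.

[9] T. Huix, A. Korba, A. Durmus, E. Moulines. Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. *ICML*, 2024.

[10] T. Jaakkola, M. Jordan. Improving the mean field approximation via the use of mixture distributions. In *Learning in Graphical Models*, 1998.

[11] M. Kasprzak, R. Giordano, T. Broderick. How good is your Laplace approximation of the Bayesian posterior? arXiv:2209.14992.

[12] A. Katsevich. The Laplace approximation accuracy in high dimensions: a refined analysis and new skew adjustment. arXiv:2306.07262.

[13] A. Katsevich, P. Rigollet. On the approximation accuracy of Gaussian variational inference. *Ann. Statist.*, 2024.

[14] W. Kruijer, J. Rousseau, A. van der Vaart. Adaptive Bayesian density estimation with location-scale mixtures. *Electron. J. Stat.*, 2010.

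[15] O. Kviman. Variational mixtures and multi-marginal flow matching: advancing statistical inference with biological applications. arXiv:2609.36911.

[16] M. Lambert, S. Chewi, F. Bach, S. Bonnabel, P. Rigollet. Variational inference via Wasserstein gradient flows. *NeurIPS*, 2022.

[17] H. Li, Y. Golub, X. Lu. Adaptive mixture variational inference for spike-and-slab regression. arXiv:2609.38656.

[18] Y. Ma, Y. Wu, P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

[19] A. Miller, N. Foti, R. Adams. Variational boosting: iteratively refining posterior approximations. *ICML*, 2017.

[20] W. Shen, S. Tokdar, S. Ghosal. Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika*, 2013.

[21] A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

## A PROOF OF MAIN RESULTS

### A.1 Proof of Theorem 1

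**Step 1 - One component.** A best Gaussian $g_*=N(a_*,\Sigma_*)$ exists by coercivity. It satisfies the stationarity equations $\mathbb E_{g_*}\nabla V=0$ and $\mathbb E_{g_*}\nabla^2V=\Sigma_*^{-1}$ (see [16]). Change coordinates so that $g_*=\phi$, and write $p\propto\phi e^F$. Since $\Sigma_*^{-1}\preceq\kappa\alpha I$ in the original coordinates,
$$\mathbb E\nabla F(Z)=0,\qquad\mathbb E\nabla^2F(Z)=0,\qquad\nabla^2F\preceq(1-1/\kappa)I.$$
Define the excess
$$\Gamma(q):=\mathrm{KL}(q\|p)-\mathrm{KL}(\phi\|p)=\mathrm{KL}(q\|\phi)-(\mathbb E_qF-\mathbb E_\phi F).$$
For $g=N(a,\Sigma)$, let $D:=a+(\Sigma^{1/2}-I)Z$, so that $Z+D\sim g$. The inequality $(t-1)^2\le t^2-1-2\log t$ gives
$$\mathbb E|D|^2=|a|^2+\|\Sigma^{1/2}-I\|_F^2\le2\,\mathrm{KL}(g\|\phi).\tag{7}$$
Gaussian integration by parts gives $\mathbb E[\nabla F(Z)\cdot D]=0$. By Taylor's formula, $\mathbb E_gF-\mathbb E_\phi F\le\frac12(1-1/\kappa)\mathbb E|D|^2$. Hence
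$$\Gamma(g)\ge\kappa^{-1}\mathrm{KL}(g\|\phi).\tag{8}$$
Only stationarity was used, so every stationary Gaussian is optimal.

**Step 2 - Mixtures.** Suppose that every component of $q\in\mathcal G_m$ satisfies $\Gamma(g_l)\ge(1-\lambda)\mathrm{KL}(g_l\|\phi)$, where $0\le\lambda\le1$. Applying (1) with $r=p$ and then with $r=\phi$,
$$\Gamma(q)=\sum_lw_l\Gamma(g_l)-\mathcal I\ge(1-\lambda)\big(\mathrm{KL}(q\|\phi)+\mathcal I\big)-\mathcal I\ge-\lambda\log m.\tag{9}$$
Together with (8), this proves the inequality in (a).

**Step 3 - Optimality of the constant.** Take $d=m$ and $V(x)=\sum_iV_0(x_i)$. Here $V_0\in C^2$ is even, $V_0(0)=0$ and $1/\kappa\le V_0''\le1$. We require $V_0''=1$ on $[-b,b]$ and $V_0''=1/\kappa$ outside $[-b-1,b+1]$.

By continuity, some $\sigma^2\in[1,\kappa]$ solves $\sigma^2\,\mathbb EV_0''(\sigma Z_1)=1$. Then $g_*=N(0,\sigma^2I)$ is stationary, and $\sigma\to1$ as $b\to\infty$.

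Put $u=\sqrt{2\log m}$ and let $q$ be the uniform mixture of $g_l=N(\sigma u\mathbf e_l,\sigma^2I)$, where the $\mathbf e_l$ are the coordinate vectors. Under $g_1$, the ratios $g_l/g_*$ are independent. They have mean one for $l\ne1$, and $g_1/g_*$ has the law of $me^{uZ_1}$. By symmetry and Jensen's inequality,
$$\mathrm{KL}(q\|g_*)\le\mathbb E\log(1+e^{uZ_1})\le\log2+u.$$
Thus $\mathcal I\ge\log m-\log2-u$ by (1). Since $0\le V_0(x)\le x^2/(2\kappa)+(b+1)|x|$,
$$\mathrm{KL}(g_l\|p)-e_1(p)\le\mathbb EV_0(\sigma u+\sigma Z_1)\le\frac{\sigma^2}\kappa\log m+O_{b,\kappa}(1+u).$$
Therefore $e_1-e_m\ge(1-\sigma^2/\kappa)\log m-O_{b,\kappa}(1+u)$. Let $m\to\infty$ and then $b\to\infty$.

**Step 4 - Part (b).** Now $\kappa=3$, and $\|\nabla^3F\|\le3/\sqrt n$ in the coordinates of Step 1. Because $\mathbb E\nabla^2F(Z)=0$, we have $\|\nabla^2F(x)\|\le3(|x|+\sqrt d)/\sqrt n$.

Call $g$ *near* if $\mathrm{KL}(g\|\phi)\le6d$, and *far* otherwise. For near $g$, Taylor's formula, (7) and $\mathbb E|D|^4\le3(\mathbb E|D|^2)^2$ give
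$$\mathbb E_gF-\mathbb E_\phi F\le\frac{3}{2\sqrt n}\mathbb E\big[(|Z|+|D|+\sqrt d)|D|^2\big]\le C\sqrt\delta\,\mathrm{KL}(g\|\phi).$$
Write $q=(1-\beta)q_{\rm near}+\beta q_{\rm far}$. By (8) and (9), $\Gamma(q_{\rm near})\ge-\min\{C\sqrt\delta,1\}\log m$. By (8) and (1), $\Gamma(q_{\rm far})\ge2d-\log m\ge d$. One more application of (1) yields
$$\Gamma(q)\ge-C\sqrt\delta\log m+\beta d-H_2(\beta)\ge-C\sqrt\delta\log m-e^{-d}.\qquad\square$$

### A.2 Proof of Theorem 2

**Lower bound.** Let $M\ge1$ be a large constant depending on $s$, chosen below. We take $c_s$ small enough that $ML\le d$. Set
$$\ell^2:=\frac{e^{-3}\,d\,m^{-2/d}}{ML},\qquad A:=\frac{c_0\,\ell^s\,n^{-(s-2)/2}}{\sqrt{dL}},$$
where $c_0=c_0(s)$ is small. Note that $e^{-3/2}m^{-1/d}\le\ell\le\sqrt d$. Hence $A\ge e^{-C_1L}$ and $\log(2+3\sqrt d/\ell)\le C_1L$, with $C_1$ independent of $M$.

**Step 1 - A random target.** Let $G$ be the smooth centered Gaussian field with covariance $e^{-|y-y'|^2/2}$. Let $\chi(z)\in[0,1]$ be a fixed smooth function of $|z|^2$ that equals $1$ for $|z|\le2$ and $0$ for $|z|\ge3$. Define
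$$F(x):=A\,\chi(x/\sqrt d)\,G(x/\ell),\qquad p\propto\phi e^F.$$

For $j\le s$, consider the process $\nabla^jG(y)[u_1,\dots,u_j]$, indexed by $|y|\le3\sqrt d/\ell$ and unit vectors $u_i$. The spectral measure of $G$ is standard Gaussian. So this process has variance at most $C$, and its canonical metric is at most $C$ times the Euclidean metric on the indices.

Dudley's entropy bound [5] and Markov's inequality show that, with probability at least $0.99$, all these processes are bounded by $C\sqrt{dL}$. For $c_0$ small, the product rule then gives
$$\|\nabla^jF\|\le\tfrac12\ell^{s-j}n^{-(s-2)/2}\qquad(0\le j\le s).\tag{10}$$
Since $\ell^2\le d\le n$, the potential $v(\theta)=|\theta|^2/2-F(\sqrt n\theta)/n$ defines a member of $\mathcal P_s(d,n)$ that is a rescaling of $p$. Moreover, $|F|\le d/2$ and $|\nabla F|\le\sqrt d$.

**Step 2 - Wide components average out the field.** Call $g=N(a,\Sigma)$ *wide* if $\mathrm{KL}(g\|\phi)\le\log m+d$. This implies $(\det\Sigma)^{1/d}\ge e^{-3}m^{-2/d}$. For fixed wide $g$, the variable $\mathbb E_gF$ is centered Gaussian. With $X,X'$ drawn independently from $g$, its variance is at most
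$$A^2\,\mathbb Ee^{-|X-X'|^2/(2\ell^2)}=A^2\det(I+2\Sigma/\ell^2)^{-1/2}\le A^2(1+2ML/d)^{-d/2}\le A^2e^{-ML/2},$$
by Minkowski's determinant inequality.

By (7), the parameters $(a,\Sigma^{1/2})$ of wide Gaussians lie in a Euclidean ball of radius $2\sqrt{dL}$ and dimension at most $2d^2$. They admit a net of wide Gaussians with mesh $Ae^{-ML/4}/\sqrt d$ and log-cardinality at most $Cd^3$. On the event (10), $\mathbb E_gF$ is $\sqrt d$-Lipschitz in these parameters. A union bound shows that, outside a further event of probability $0.01$,
$$\sup_{g\text{ wide}}|\mathbb E_gF|\le Cd^{3/2}Ae^{-ML/4}\le A^2/100.\tag{11}$$
The last inequality fixes $M$, using $A\ge e^{-C_1L}$ and $d\le e^L$.

**Step 3 - The field has large variance.** Let $Y:=\operatorname{Var}_\phi F$, which is a function of $G$. We have $\mathbb P(|Z|\le2\sqrt d)\ge3/4$, and $\phi$ is wide. Hence
$$\mathbb EY\ge A^2(3/4-e^{-ML/2})\ge A^2/2.$$
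Since $Y$ is an average of squares of centered Gaussian variables, $\mathbb EY^2\le3(\mathbb EY)^2$. The Paley–Zygmund inequality gives $\mathbb P(Y\ge A^2/4)\ge1/12$.

We may therefore fix a realization satisfying (10), (11) and $Y\ge A^2/4$. For this realization, Proposition 2 gives $\log\mathbb E_\phi e^F\ge A^2/16-A^2/100$.

**Step 4 - Conclusion.** Let $q\in\mathcal G_m$ give total weight $\beta$ to components that are not wide. By (1), their normalized mixture has divergence at least $d$ from $\phi$. Applying (1) again gives $\mathrm{KL}(q\|\phi)\ge\beta d-H_2(\beta)$. Also, $\mathbb E_qF\le A^2/100+\beta d/2$. Thus
$$\mathrm{KL}(q\|p)=\mathrm{KL}(q\|\phi)-\mathbb E_qF+\log\mathbb E_\phi e^F\ge\frac{A^2}{16}-\frac{A^2}{50}-e^{-d/2}.$$
For $c_s$ small, $e^{-d/2}\le A^2/100$. Since $A^2=cR_s/L^{s+1}$, the lower bound follows.

**Upper bound.** Let $p\in\mathcal S_s(\gamma)$ with $\gamma=3\sqrt\delta$. Under (6), $e^{-d/2}\le e^{-2sL}\le R_s$, so terms of order $e^{-d/2}$ can be absorbed.

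**Step 1 - Without localization.** We claim that $e_m(p)\le Cd\,\delta^{s-2}$. For $s\le3$, this is (3).

For $s\ge4$, take $\rho=\min\{\log m/(450d),1/100\}$. The hypothesis on $m$ gives $\gamma\rho^{-3/2}\le C\delta^{3\eta/2}$ and $m^{-1/4}\le n^{-s}$. The claim follows from (4) and (5) once $3\eta(J+1)/2\ge s-2$.

This proves the upper bound when $m^{2/d}$ is at most a constant.

**Step 2 - Localization.** Write $p\propto e^{-V}$ and let $t\ge6$. Draw $X\sim p$ and put $\xi=X+Z/\sqrt t$. The conditional density of $X$ is $p_\xi\propto e^{-V(x)-t|x-\xi|^2/2}$. Its mode $x_\xi$ satisfies $|x_\xi|\le|\xi|$, because $x\cdot\nabla V(x)\ge0$. The Hessian of its potential lies between $tI$ and $4tI$.

In its own standard coordinates, $p_\xi$ is proportional to $\phi e^{F_\xi}$, where
$$\|\nabla^2F_\xi\|\le3/t,\qquad\|\nabla^jF_\xi\|\le(\gamma/\sqrt d)^{j-2}t^{-j/2}\quad(3\le j\le s).$$
For $s\ge3$, it therefore belongs to $\mathcal S_s(\gamma t^{-s/(2s-4)})$. In these coordinates, there is a $\frac1{100}$-mixture $\bar q_\xi$ with
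$$\mathrm{KL}(\bar q_\xi\|p_\xi)\le C(d\gamma^{2s-4}t^{-s}+e^{-d/2}).$$
For $s\le3$, take $\phi$ and use the first inequality in (3). For $s\ge4$, use (5) with $J=2s-5$.

Map each $\bar q_\xi$ back and set $\bar q=\mathbb E\bar q_\xi$. Since $p=\mathbb Ep_\xi$, convexity gives the same bound for $\mathrm{KL}(\bar q\|p)$.

**Step 3 - Sampling the components.** Each component $g$ of $\bar q_\xi$ has covariance between $I/(8t)$ and $I$, and mean within $\sqrt d$ of $x_\xi$. Hence $g\le(Ct)^{d/2}$. Moreover, a draw $X'\sim\bar q$ can be realized with
$$|X'|\le|X|+|Z|+\sqrt d+|Z'|,$$
where $X,Z,Z'$ are independent. As $|x|^2/6\le V(x)-V(0)\le3|x|^2/2$, we get $\mathbb Ee^{|X'|^2/48}\le C^d$.

With $r=N(0,24I)$, it follows that $\mathbb E\int g^2/r\le(C_0t)^{d/2}$ for an absolute constant $C_0$. Choose $t=e^{-4}m^{2/d}/C_0$. If $t<6$, Step 1 applies. Otherwise Proposition 1 gives $e_m(p)\le CR_s+e^{-d}$. $\square$

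### A.3 Proof of Theorem 3

**Part (a).** The upper bound is (3). For the lower bound, let
$$P(x):=d^{-1/2}\sum_{i<j<k}\epsilon_{ijk}x_ix_jx_k$$
with independent random signs. At three fixed unit vectors, the trilinear form with these coefficients is subgaussian with variance proxy at most $1/d$. A union bound over three $1/4$-nets of the sphere, each of size at most $9^d$, gives signs for which $\|\nabla^3P\|\le C$. Fix these signs.

The derivatives of $P(\theta)e^{-|\theta|^2/2}$ up to order $s$ are bounded by $C$. Thus, for a small constant $c_0$,
$$v(\theta)=|\theta|^2/2-c_0P(\theta)e^{-|\theta|^2/2}$$
defines some $p\in\mathcal P_s(d,n)$. In the variable $x=\sqrt n\theta$, we have $p\propto\phi e^F$ with $F(x)=c_0n^{-1/2}P(x)e^{-|x|^2/(2n)}$.

By sign symmetry in each coordinate, $F$ is orthogonal in $L^2(\phi)$ to all polynomials of degree at most two. So $\phi$ is stationary, and it is optimal by (8). Proposition 2 and a change of scale give
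$$e_1(p)=\log\mathbb E_\phi e^F\ge\frac14\mathbb E_\phi F^2=\frac{c_0^2}{4n}\Big(1+\frac2n\Big)^{-d/2-3}\frac1d\binom d3\ge c_1\frac{d^2}n.$$
Theorem 1(b) now yields $e_m(p)\ge c_1d^2/n-C\sqrt{d/n}\log m-e^{-d}$. Under (6) and the hypothesis on $m$, this is at least $c_1d^2/(2n)$.

**Part (b).** Put $\gamma=3\sqrt\delta$ and $\rho=\log m/(450d)$. If $\rho<\gamma$, then (3) gives $e_m(p)\le2d\gamma^4/\rho^2$. Otherwise Lemma 1(i) and (4) give $e_m(p)\le Cd\gamma^4/\rho^2+Cm^{-1/4}$, since $m\le e^d$. Finally, $d\gamma^4/\rho^2=Cd^5/(n^2\log^2m)$. $\square$

## B PROOF OF REMAINING RESULTS

### B.1 Proof of Proposition 1

Let $\hat q$ be the average of $m$ independent copies of $g$. By symmetry and Jensen's inequality in the other $m-1$ copies,
$$\mathbb E\,\mathrm{KL}(\hat q\|p)\le\mathbb E\int g\log\frac{\bar q+g/m}p=\mathrm{KL}(\bar q\|p)+\mathbb E\int g\log\Big(1+\frac g{m\bar q}\Big).$$
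Now use $\log(1+u)\le\sqrt u$ and write $g/\bar q=(g/r)(r/\bar q)$. The Cauchy–Schwarz inequality completes the proof, because $\mathbb E\int g\,r/\bar q=1$. $\square$

### B.2 Proof of Proposition 2

Let $W$ be a standard Brownian motion. For bounded $F$ and a bounded adapted process $u$, the Boué–Dupuis formula [3] gives
$$\log\mathbb Ee^{F(W_1)}\ge\mathbb E\Big[F\Big(W_1+\int_0^1u_t\,\mathrm dt\Big)-\frac12\int_0^1|u_t|^2\,\mathrm dt\Big].$$
Take $u_t=b_t/2$, where $b_t:=\mathbb E[\nabla F(W_1)\mid W_t]$. The martingale representation of $F(W_1)$ gives $\mathbb E\int_0^1|b_t|^2\mathrm dt=\operatorname{Var}F(Z)$. By Taylor's formula and $|\int u|^2\le\int|u|^2$, the right-hand side is at least
$$\mathbb EF(Z)+\mathbb E\int_0^1(b_t\cdot u_t-|u_t|^2)\,\mathrm dt=\mathbb EF(Z)+\tfrac14\operatorname{Var}F(Z).\qquad\square$$

### B.3 Proof of Lemma 1

We first show that it suffices to approximate the log-density on $\mathbb B$.

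**Lemma 2.** *Let $p\in\mathcal S_s(\gamma)$ and let $\bar q$ be a $\rho$-mixture. Suppose that $|\log(\bar q/p)-\psi|\le\epsilon$ on $\mathbb B$, where $\psi$ is $\Lambda$-Lipschitz on $\mathbb B$. Then $\mathrm{KL}(\bar q\|p)\le6\Lambda^2+4\epsilon+Ce^{-d/2}$.*

*Proof.* Let $q',p'$ be the two laws conditioned on $\mathbb B$, and put $K:=\mathrm{KL}(q'\|p')<\infty$. By Jensen's inequality and (2),
$$K\le\mathbb E_{q'}\psi-\log\mathbb E_{p'}e^\psi+2\epsilon\le\mathbb E_{q'}\psi-\mathbb E_{p'}\psi+2\epsilon\le\Lambda\sqrt{6K}+2\epsilon.$$
Hence $K\le6\Lambda^2+4\epsilon$. Furthermore,
$$\mathrm{KL}(\bar q\|p)\le K-\log p(\mathbb B)+\int_{\mathbb B^c}\bar q\log(\bar q/p).$$
Integration by parts gives $\mathbb E_p|X|^2\le3d$, so $p(\mathbb B^c)\le e^{-d}$ by (2).

Each component of $\bar q$ has $|a|\le\sqrt d$ and covariance between $I/2$ and $3I/2$. Consequently $\bar q(\mathbb B^c)\le e^{-2d}$, $\mathbb E_{\bar q}|X|^4\le Cd^2$ and $\log(\bar q/p)\le C(d+|x|^2)$. By the Cauchy–Schwarz inequality, the last integral is at most $Cde^{-d}$. $\square$

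In both constructions, $\bar q$ is the $x$-marginal of a probability measure proportional to
$$\exp\big(-\tfrac{1+\rho}2|x|^2+\xi\cdot u(x)\big)\,\mathrm dx\,\nu(\mathrm d\xi),\tag{12}$$
where $\nu$ is a finite measure on $\mathbb B$ and $u$ is a polynomial map of degree at most two.

**Part (i).** This is a Hubbard–Stratonovich representation [8]. Let $T:=\nabla^3F(0)$, so that $\|T\|\le\gamma/\sqrt d$. Take
$$\nu=\phi\,\mathbf 1_{\mathbb B},\qquad u(x)=\sqrt\rho\,x+U(x),\qquad U(x):=\frac{T[x,x,\cdot]}{6\sqrt\rho}.$$
Given $\xi\in\mathbb B$, the variable $x$ is Gaussian with precision $(1+\rho)I-T[\xi,\cdot,\cdot]/(3\sqrt\rho)$. Since $\gamma\le\rho$, this matrix is within $2\sqrt\rho$ of $I$. The covariance $\Sigma$ is then within $2.5\sqrt\rho$ of $I$, and the mean $\sqrt\rho\,\Sigma\xi$ has norm at most $10\sqrt{\rho d}$. So $\bar q$ is a $\rho$-mixture.

Integrating out $\xi$ gives
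$$\bar q(x)\propto\exp\big(-\tfrac12|x|^2+\tfrac16T[x,x,x]+\tfrac12|U(x)|^2\big)\;\mathbb P(u(x)+Z\in\mathbb B).$$
For $x\in\mathbb B$, we have $|u(x)|\le10\sqrt{\rho d}\le\sqrt d$, so the probability is at least $1-e^{-4d}$. Lemma 2 therefore applies with $\epsilon=2e^{-4d}$ and
$$\psi=\tfrac16T[x,x,x]-F+\tfrac12|U|^2+\text{const}.$$
By Taylor's formula, on $\mathbb B$,
$$|\nabla\psi|\le\frac{\gamma^2}{6d}|x|^3+\frac{\gamma^2}{18\rho d}|x|^3\le\frac{C\gamma^2\sqrt d}\rho.$$
This proves (i).

**Part (ii).** Like [14, 20], we correct the mixing density for the effect of Gaussian smoothing. Here the correction is made on the logarithmic scale, where the constants do not depend on $d$.

Put $\tau:=\gamma\rho^{-3/2}$. If $\tau$ exceeds a small constant $\tau_0(s,J)$, then $\bar q=\phi$ satisfies (5) by (3). So assume $\tau\le\tau_0\le1$.

**Step 1 - A polynomial solution.** For a polynomial $f$, let $\|f\|_*:=\sum_k\|\nabla^kf(0)\|$, and put $\mathcal D:=\Delta/(2d)$, where $\Delta$ is the Laplacian. Then
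$$\|\mathcal Df\|_*\le\tfrac12\|f\|_*,\qquad\|\nabla f\cdot\nabla f'\|_*\le C\|f\|_*\|f'\|_*,\qquad\sup_{|z|\le5}|f(z)|\le e^5\|f\|_*,$$
where $C$ depends only on the degrees. The first inequality holds because $\Delta$ is a sum of $d$ second directional derivatives. The other two follow from the product rule and Taylor's formula.

Let $Q$ be the Taylor polynomial of $F$ at $0$ of degree $s-1$, and set $f(z):=Q(z\sqrt{d/\rho})/d$. For $3\le k<s$,
$$\|\nabla^kf(0)\|\le\gamma^{k-2}\rho^{-k/2}\le\tau^{k-2}.$$
Hence $\|f\|_*\le s\tau$. For $t\in[0,1]$, define polynomials in $z$ by
$$h_1(t):=e^{-t\mathcal D}f,\qquad h_j(t):=-\frac12\int_0^te^{-(t-t')\mathcal D}\sum_{i=1}^{j-1}\nabla h_i(t')\cdot\nabla h_{j-i}(t')\,\mathrm dt'.$$
The exponential series terminate on polynomials. By induction, $\|h_j(t)\|_*\le C\tau^j$ for $j\le J$. The sum $h:=\sum_{j\le J}h_j$ satisfies $h(0)=f$, $\|h(t)\|_*\le C\tau$ and
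$$\partial_th+\mathcal Dh+\tfrac12|\nabla h|^2=\omega:=\tfrac12\sum_{\substack{i,j\le J\\i+j>J}}\nabla h_i\cdot\nabla h_j,\qquad\|\omega(t)\|_*\le C\tau^{J+1}.$$
For $\tau_0$ small, $|h|\le1/4$ and $|\omega|\le1/4$ on $\{|z|\le5\}$.

**Step 2 - Smoothing recovers the target.** Fix $|z|\le1/2$. Let $Y_t:=z+W_t/\sqrt d$, and let $\zeta$ be the first time that $|Y_t|=5$. By Itô's formula,
$$N_t:=\exp\Big(d\,h(t,Y_t)-d\int_0^t\omega(t',Y_{t'})\,\mathrm dt'\Big),$$
stopped at $\zeta$, is a martingale on $[0,1]$ bounded by $e^{d/2}$. Lévy's inequality gives $\mathbb P(\zeta\le1)\le2\,\mathbb P(|Z|\ge4\sqrt d)\le2e^{-9d/2}$. Therefore
$$e^{d\,f(z)}=\mathbb E[N_1;\zeta>1]+O(e^{-4d}),$$
$$\Phi(z):=\mathbb E[e^{d\,h(1,Y_1)};|Y_1|\le5]=\mathbb E[e^{d\,h(1,Y_1)};\zeta>1]+O(e^{-4d}),$$
where both errors lie in $[0,2e^{-4d}]$. On $\{\zeta>1\}$, the logarithms of the two integrands differ by at most $Cd\tau^{J+1}$. Since $e^{d\,f(z)}\ge e^{-d/4}$ and $\Phi(z)\ge e^{-d/4}/2$, we obtain
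$$|\log\Phi(z)-d\,f(z)|\le C(d\tau^{J+1}+e^{-d}).\tag{13}$$

**Step 3 - The mixture.** In (12), take $u(x)=\sqrt\rho\,x$ and let $\nu$ have density $\phi(\xi)e^{d\,h(1,\xi/\sqrt d)}\mathbf 1_{\mathbb B}(\xi)$. The components are
$$N\big(\sqrt\rho\,\xi/(1+\rho),\,I/(1+\rho)\big),$$
so $\bar q$ is a $\rho$-mixture. Completing the square gives $\bar q(x)\propto\phi(x)\,\Phi(x\sqrt{\rho/d})$.

For $x\in\mathbb B$, the point $z=x\sqrt{\rho/d}$ satisfies $|z|\le1/2$ and $d\,f(z)=Q(x)$. By (13), Lemma 2 applies with $\epsilon=C(d\tau^{J+1}+e^{-d})$ and $\psi=Q-F+\text{const}$. Finally, on $\mathbb B$,
$$|\nabla\psi|\le\frac{(\gamma/\sqrt d)^{s-2}|x|^{s-1}}{(s-1)!}\le C\sqrt d\,\gamma^{s-2}.$$
This proves (5). Both constructions are explicit in the derivatives of $F$ at $0$, which gives the measurability claim. $\square$
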